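\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\Pg}{\mathcal{P}}
\newcommand{\upd}{\oplus^{\T}}
\newcommand{\core}{\textit{DL-Lite}$_{\mathit{core}}$}
\newcommand{\coreH}{\textit{DL-Lite}$_{\mathit{core}}^{\mathcal H}$}
\newcommand{\ExpTime}{\textsc{ExpTime}}
\newcommand{\n}[1]{\mathsf{#1}}
\newcommand{\up}{{\uparrow}}

\title{Deciding Updates of Lightweight Hybrid Knowledge Bases:\\ One Update versus Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slota and Leite defined the update of a hybrid knowledge base by a sequence of ABoxes, combining stable models with Winslett's minimal change operator under a static TBox. They left decidability and complexity open. The difficulty arises already for lightweight ontologies, where a change can propagate through unboundedly many unnamed individuals.

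We study the entailment of ground atoms, for finite ground programs and ABoxes consisting of ground atoms. For arbitrary \core{} TBoxes, entailment after one update is decidable: it is coNP-complete for facts and $\Pi^p_2$-complete for normal programs. With role inclusions, but no role disjointness, it is \ExpTime-complete provided the update is \emph{tame}. This syntactic condition holds, for instance, when the roles for which the update demands an unspecified successor have no proper subroles.

With role inclusions, a second update destroys decidability. For one fixed TBox and two fixed tame updates, entailment from facts is $\Pi^1_2$-complete, and thus as hard as for arbitrary finite first-order theories.
\end{abstract}

\section{Introduction}

This paper asks whether the consequences of an updated hybrid knowledge base can be computed. We give decision procedures of optimal complexity for single updates of lightweight knowledge bases, and we show that iteration alone can make the problem highly undecidable.

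Hybrid knowledge bases join an ontology with nonmonotonic rules \citep{MR}. \citet{SL} gave them an update semantics in which the TBox and the rules stay fixed while a sequence of ABoxes records changes in the world. Each ABox is incorporated by the operator of \citet{W}, which alters every possible world in an inclusion-minimal way. Among the questions they left open were decidability and complexity.

In propositional logic, entailment after Winslett's update is $\Pi^p_2$-complete \citep{EG}. Iteration adds nothing there, since the intermediate worlds can be guessed. In a description logic the worlds are infinite, and existential axioms let a change travel through individuals that the knowledge base never mentions. The next example shows an effect of the kind observed by \citet{CKNZ}.

\begin{example}[Change through an unnamed individual]\label{ex}
Take the TBox
\[
\n{Project}\sqsubseteq\exists\n{ledBy},\qquad
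\exists\n{ledBy}^-\sqsubseteq\lnot\n{Retired},\qquad
\exists\n{ledBy}^-\sqsubseteq\lnot\n{Idle}
\]
and the single fact $\n{Idle}(\mathit{bob})$. After the update $\n{Retired}(\mathit{ann})$, this fact is no longer entailed. Ann may have been leading a project, and handing it over to Bob is a minimal change.
\end{example}

Most earlier work tries to express the updated knowledge base in a decidable logic. \citet{LLMW} do so for expressive description logics without general TBoxes. \citet{DLPR} studied Winslett's operator for \textit{DL-Lite} with a static TBox, but \textit{DL-Lite} turned out not to be closed under it \citep{CKNZ,ZKNC}. Closest to our work, \citet{KZ} proposed to describe the result in two-variable logic by means of prototypes. \citet{KZC} use prototypes to approximate the result, and they identify a fragment that is closed under updates. A first-order description cannot exist for all \core{} TBoxes (see Sect.~\ref{sec:complexity}), so the general case needs another method.

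Negative results are known for logics with conjunction. \citet{BLMSW} proved undecidability for actions with complex postconditions in a logic with inverse roles and counting, and \citet{DMOS} proved it for minimal models in $\mathcal{EL}$.

We do not compute the updated knowledge base. Instead, we characterise when a given atom can be lost, replacing the second-order minimality condition by a monotone induction. For ABoxes made of ground atoms and for atomic queries, we obtain the following results.
\begin{itemize}
\item In \core, entailment after one update is coNP-complete for programs consisting of facts and $\Pi^p_2$-complete for finite ground normal programs. There is no further restriction on the TBox or the update.
\item In \coreH, which adds role inclusions, entailment after one \emph{tame} update (Definition~\ref{def:tame}) is \ExpTime-complete for both kinds of programs.
\item In the same logic, entailment from facts after two tame updates is $\Pi^1_2$-complete, even if only the initial facts vary.
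\end{itemize}
As far as we know, these are the first decision procedures for this semantics that cover all \core{} TBoxes. We also know of no earlier setting in which one minimal change update has been shown decidable and two undecidable.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:char} presents the characterisation, Sect.~\ref{sec:complexity} the complexity results, and Sect.~\ref{sec:concl} the questions that remain. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Description Logics}

We use the logics of \citet{ACKZ} over a countably infinite Herbrand universe $\Delta$. An \emph{interpretation} is a set of ground atoms over the finitely many predicates of the input. A \emph{role} is a role name $P$ or its inverse $P^-$, and $P^-(x,y)$ stands for $P(y,x)$. We call $R(x,y)$ an \emph{$R$-edge at $x$}. A \emph{basic concept} is a concept name or $\exists R$ for a role $R$.

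A \coreH{} \emph{TBox} $\T$ is a finite set of axioms
\[
B\sqsubseteq B',\qquad B\sqsubseteq\lnot B',\qquad R\sqsubseteq R',
\]
where $B,B'$ are basic concepts and $R,R'$ are roles. It is a \core{} TBox if the third form is absent. Role disjointness and functionality are not available. Throughout, an \emph{ABox} is a finite set of ground atoms.

We write $B\le B'$, $R\le R'$ and $B\perp B'$ if $\T$ entails $B\sqsubseteq B'$, $R\sqsubseteq R'$ and $B\sqsubseteq\lnot B'$, respectively. These relations are computable in polynomial time. The role $R$ is a \emph{proper subrole} of $R'$ if $R\le R'$ and $R'\not\le R$.

We assume that every predicate is nonempty in some model of $\T$. Any other predicate can be deleted along with the axioms in which it occurs, and an ABox that mentions it is unsatisfiable.

Let $\up X$ be the upward closure under $\le$ of a set $X$ of basic concepts. A \emph{type} is an upward closed set with no members $B\perp B'$. By our assumption, $\up B$ is always a type. An atom $A(x)$ \emph{contributes} the pair $(x,A)$, and an edge $R(x,y)$ contributes $(x,\exists R)$ and $(y,\exists R^-)$. For an ABox $\A$, we let $\A[x]$ be the upward closure of the concepts that its atoms contribute at $x$.

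\subsection{Classical Updates}

An interpretation $K$ is \emph{between} $I$ and $J$ if $I\cap J\subseteq K\subseteq I\cup J$.

\begin{definition}[Minimal change]
An interpretation $J$ is an \emph{update of $I$ by $\A$} if it is the only model of $\T\cup\A$ between $I$ and $J$. Let $\Sx$ be an ABox and $\vec\A=(\A_1,\dots,\A_n)$ a sequence of ABoxes. A \emph{run} is a sequence $I_0,\dots,I_n$ in which $I_0\models\T\cup\Sx$ and each $I_j$ is an update of $I_{j-1}$ by $\A_j$. The set of last members of runs is $\n{mod}(\Sx\upd\vec\A)$. We write $\Sx\upd\vec\A\models q$ if all its members contain the ground atom $q$.
\end{definition}

\subsection{Hybrid Updates}

A \emph{program} $\Pg$ is a finite set of ground rules $p\leftarrow q_1,\dots,q_k,\mathit{not}\,s_1,\dots,\mathit{not}\,s_l$. An atom is \emph{known} in a set $M$ of interpretations if it belongs to all of them. The reduct $\Pg^M$ keeps the rules in which no $s_j$ is known in $M$ and drops their negative bodies.

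\begin{definition}[\citealp{SL}]
A nonempty set $M$ of interpretations is a \emph{minimal change dynamic stable model} of $\Pg\upd\vec\A$ if it is the least fixed point, with respect to $\supseteq$, of
\[
N\mapsto\n{mod}(\Sx_N\upd\vec\A).
\]
Here $\Sx_N$ consists of the heads of those rules of $\Pg^M$ whose body atoms are known in $N$. We write $\Pg\upd\vec\A\models q$ if $q$ is known in every such model.
\end{definition}

For a program consisting of facts, the two entailment relations coincide.

\section{Characterisation of a Single Update}\label{sec:char}

We first isolate the existential requirements that can cause an edge to be created. In every class of equivalent roles we fix one representative. Only representatives are eligible as demands in the following definition.

\begin{definition}[Demands]
A role $R$ is a \emph{demand} of $B$ if $R$ is $\le$-minimal with $B\le\exists R$, and $B$ is not $\exists R'$ for a role $R'$ equivalent to $R$. A role is \emph{mandatory} if it is a demand of some basic concept. We write $R\to R'$ if $R'$ is a demand of $\exists R^-$.

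A pair $(a,R)$ is an \emph{open demand} of $\A$ if $R$ is $\le$-minimal with $\exists R\in\A[a]$, and $\A$ contains no $R'$-edge at $a$ with $R'\le R$.
\end{definition}

Thus, if $B\le\exists Q$, then $B$ has a demand $R\le Q$, or $B=\exists R$ for some $R\le Q$. The role of an open demand is mandatory.

\begin{definition}[Tame update]\label{def:tame}
An ABox $\A$ is \emph{tame} for $\T$ if there are no open demand $(a,R)$ of $\A$, proper subrole $R'$ of $R$ and mandatory role $H$ such that $\exists H^-\le\exists R'$.
\end{definition}

Tameness can be tested in polynomial time. It holds whenever the roles of the open demands have no proper subroles. In particular, every update is tame for a \core{} TBox, and an update without open demands is tame for every TBox.

We describe a change by the old world and the types of the new world. The edges of the new world are not recorded, and no minimality is required.

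\begin{definition}[Scenario]
A \emph{scenario} for $\Sx$ and $\A$ is a pair $(I,t)$, where $I\models\T\cup\Sx$ and $t$ assigns to each $x\in\Delta$ a type $t(x)\supseteq\A[x]$. Its \emph{fired} roles and \emph{fallen} pairs are the least sets closed under the rules below. A role $H$ is called \emph{available} if $R\to^*H$ for some fired role $R$.
\begin{itemize}
\item[(F1)] If $(a,R)$ is an open demand of $\A$ and $I\not\models\exists R(a)$, then $R$ fires.
\item[(F2)] If $R$ is mandatory, $R(x,y)\in I$, $\exists R\in t(x)$ and $(y,\exists R^-)$ has fallen, then $R$ fires.
\item[(D1)] If $B\perp C$ for some $C\in\A[x]$, then $(x,B)$ falls.
\item[(D2)] If $L$ is mandatory, $H$ is available, $\exists H^-\in t(x)$ and $\exists L^-\perp\exists H^-$, then $(x,\exists L^-)$ falls.
\item[(D3)] If $B\le B'$ and $(x,B')$ has fallen, then $(x,B)$ falls.
\item[(D4)] If $\exists R\notin t(x)$ and $(y,\exists R^-)$ has fallen for every $R(x,y)\in I$, then $(x,\exists R)$ falls.
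\end{itemize}
The scenario \emph{loses} an atom $q$ if $q$ contributes a pair $(x,B)$ such that either $(x,B)$ has fallen, or $B\perp\exists H^-$ for an available role $H$ with $\exists H^-\in t(x)$.
\end{definition}

Intuitively, a role fires when some individual needs a new successor, and a pair falls when the concept has to be given up. Applying the rules in transfinitely many rounds assigns a \emph{stage} to each fired role and each fallen pair. By induction, a fallen pair $(x,B)$ satisfies $B\notin t(x)$.

\begin{theorem}[Characterisation]\label{thm:char}
Let $\T$ be a \coreH{} TBox, $\Sx$ an ABox, $\A$ a tame ABox and $q$ a ground atom with $\T\cup\Sx\models q$. Then $\Sx\upd\A\not\models q$ if and only if some scenario for $\Sx$ and $\A$ loses $q$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:char}.
\end{proof}

Rule (D2) may look unsound. A single missing successor fires a role, and the rule then deletes facts at any number of individuals. It is justified by the symmetry of disjointness. A new $H$-edge can displace an old $L$-edge. The $L$-edge that replaces it can in turn displace arbitrarily many old $H$-edges, and each of these must be replaced. Since the initial world is open, it may contain such an \emph{amplifier} among its unnamed individuals.

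\begin{example}
In Example~\ref{ex}, let $I=\{\n{Idle}(\mathit{bob}),\n{ledBy}(p,\mathit{ann})\}$, $t(p)=\{\exists\n{ledBy}\}$, $t(\mathit{ann})=\{\n{Retired}\}$ and $t(\mathit{bob})=\{\exists\n{ledBy}^-\}$. The pair $(\mathit{ann},\exists\n{ledBy}^-)$ falls by (D1), so $\n{ledBy}$ fires by (F2). Hence the scenario loses $\n{Idle}(\mathit{bob})$.
\end{example}

\section{Complexity and Relations}\label{sec:complexity}

Without role inclusions, a scenario that loses an atom can be reduced to one of polynomial size.

\begin{theorem}[One update in \core]\label{thm:core}
Given a \core{} TBox $\T$, a program $\Pg$, an ABox $\A$ and a ground atom $q$, deciding $\Pg\upd\A\models q$ is $\Pi^p_2$-complete. It is coNP-complete if $\Pg$ consists of facts. Both lower bounds hold with $\T$, $\A$ and $q$ fixed.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

With role inclusions, the existence of such a scenario reduces to satisfiability in a modal fixpoint logic.

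\begin{theorem}[One tame update in \coreH]\label{thm:H}
Given a \coreH{} TBox $\T$, a program $\Pg$, a tame ABox $\A$ and a ground atom $q$, deciding $\Pg\upd\A\models q$ is \ExpTime-complete. The lower bound holds for programs consisting of facts.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:one} for the upper bound and Appendix~\ref{app:exp} for the lower bound.
\end{proof}

The characterisation relies on our freedom to place amplifiers in the initial world. A second update can detect whether a new edge came from an amplifier. This allows the first update to lay out one successor relation through a given set of individuals, and the second to compare their positions.

\begin{theorem}[Two tame updates]\label{thm:two}
There are a \coreH{} TBox $\T$, tame ABoxes $\A_1,\A_2$ and a ground atom $q$ such that the set of ABoxes $\Sx$ with
\[
\Sx\upd(\A_1,\A_2)\models q
\]
is $\Pi^1_2$-complete under many-one reductions.
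\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

The bound $\Pi^1_2$ also holds for arbitrary finite first-order theories and any number of updates. So, for entailment from facts, two updates in this small logic already reach the maximum. The reduction uses a spy point in the sense of \citet{BS}. The idea of obtaining a grid from fixpoints, converse, nominals and functionality appears in \citet{BP}. Our logic has neither fixpoints, nominals nor functionality, and the two updates have to supply them.

\subsubsection*{Relation to first-order representations}

Theorem~\ref{thm:core} cannot be obtained by expressing the result of the update in first-order logic. Let
\[
\T=\{A\sqsubseteq\exists R,\ \exists R^-\sqsubseteq\exists R,\ B\sqsubseteq\lnot\exists R^-\},\qquad \Sx=\{B(b)\},\qquad \A=\{A(a)\}.
\]
A minimal change deletes no $R$-edge and adds only edges reachable from $a$. Hence $B(b)$ is deleted only if $b$ is reachable from $a$. Starting from the world $\{B(b)\}$, this can happen with $b$ at any positive finite distance. By compactness and the L\"owenheim--Skolem theorem, no first-order theory over the constants $a,b$ defines the resulting set of worlds, even with auxiliary predicates.

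\section{Conclusion and Future Work}\label{sec:concl}

For atomic ABoxes and queries, we have settled the decidability and complexity of a single hybrid update in \core, and of a single tame update in \coreH. In the latter setting the number of updates is itself a boundary. By Theorem~\ref{thm:two}, the result of the first update cannot be effectively compiled, preserving later answers, into any formalism in which entailment after one more update is decidable.

Several cases remain open here. Our upper bounds do not cover updates that are not tame, functional roles, or negated role assertions. The proof of Theorem~\ref{thm:two} depends on role inclusions, and we do not know whether iterated updates are decidable in \core.

\appendix

\section{General Properties}\label{app:general}

\paragraph{Completion.}
Whenever we add an edge $R(x,y)$, we also add $R'(x,y)$ for all $R'\ge R$. There is a model $W$ of $\T$ of polynomial size in which every basic concept has an instance. It has an element $z_B$ of type $\up B$ for each $B$, and an edge $R(z_B,z_{\exists R^-})$ whenever $B\le\exists R$.

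Suppose we are given elements with types, and edges that contribute only concepts in these types. Their \emph{completion} is obtained as follows. Add the concept names in the types. Whenever $\exists R$ is in the type of $x$ and no $R$-edge at $x$ was given, add one that leads to $z_{\exists R^-}$ in a private copy of $W$. The result is a model of $\T$ with the given types.

In particular, every ABox that is satisfiable with $\T$ has a finite model which contains, among the atoms over the constants of the input, only the entailed ones.

\begin{lemma}[Existence of updates]\label{lem:exist}
Let $J\models\T\cup\A$, and suppose every element occurs in only finitely many atoms of $J\setminus I$. Then some update of $I$ by $\A$ lies between $I$ and $J$.
\end{lemma}
\begin{proof}
Order the models of $\T\cup\A$ between $I$ and $J$ by their difference from $I$. Given a nonempty chain, let $K$ differ from $I$ by the intersection of its differences. On any finite set of atoms, $K$ agrees with all sufficiently small members of the chain. So $K$ satisfies $\A$ and every axiom not of the form $B\sqsubseteq\exists R$.

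For an axiom of that form, let $K\models B(x)$. All sufficiently small members satisfy $B(x)$ and so have an $R$-edge at $x$. If one of these edges is in $I$, it is in $K$. Otherwise they all come from a finite subset of $J\setminus I$, and again one is in $K$. Hence $K$ is a model, and Zorn's lemma applies.
\end{proof}

\section{Proof of the Characterisation}\label{app:char}

\subsection{From an Update to a Scenario}

Let $I\models\T\cup\Sx$, and let $J$ be an update of $I$ by $\A$ with $q\notin J$. Note that $q\in I$. Let $t(x)$ be the type of $x$ in $J$. We assume that $(I,t)$ does not lose $q$ and construct a model $K$ of $\T\cup\A$ between $I$ and $J$ that contains $q$. This contradicts the minimality of $J$.

We mark pairs in $\omega$ rounds. Pairs marked \emph{old} will be true in $I$ and not fallen. Pairs marked \emph{new} will be true in $J$ and of the form $(x,\exists H^-)$ with $H$ available. Initially we mark as old the pairs contributed by $(I\cap J)\cup\{q\}$. None of them has fallen.

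A \emph{task} is an open demand of $\A$, or a pair $(x,R)$ where $R$ is a demand of a concept marked at $x$. For each task we select one edge.
\begin{enumerate}
\item Suppose $I\models\exists R(x)$ and $(x,\exists R)$ has not fallen. If there is an edge $R(x,y)\in I$ such that $(y,\exists R^-)$ has not fallen, select it and mark this pair old. Otherwise $\exists R\in t(x)$ by (D4), and $R$ fires by (F2). Select an edge $R(x,y)\in J$ and mark $(y,\exists R^-)$ new.
\item By (D3), case 1 covers all tasks that come from old pairs. Any other task comes from a new pair or is an open demand to which (F1) applies. In both cases $R$ is available and $J\models\exists R(x)$. Select an edge $R(x,y)\in J$ and mark $(y,\exists R^-)$ new.
\end{enumerate}

Let $K$ consist of $(I\cap J)\cup\A\cup\{q\}$, the selected edges, and the edges and concept names that these atoms imply through $\le$. Each atom of $K$ follows from an atom of $I$ or of $J$, so $K$ is between $I$ and $J$. Since all tasks have been served, the concepts true at $x$ in $K$ are exactly those in $\A[x]$ or above a concept marked at $x$. Thus $K$ satisfies the positive inclusions.

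If $K$ violated a negative inclusion, there would be concepts $B\perp C$, each marked at $x$ or in $\A[x]$. They are not both true at $x$ in $J$. So one of them, say $B$, is old and does not come from $I\cap J$. It is therefore contributed by $q$, or it is $\exists L^-$ with $L$ mandatory.

Then $C$ is false at $x$ in $I$, so it is in $\A[x]$ or new. In the first case $(x,B)$ falls by (D1). In the second, $q$ is lost or $(x,B)$ falls by (D2). Each alternative is a contradiction, so $K$ is a model.\qed

\subsection{From a Scenario to an Update}

Let $(I,t)$ lose $q$. After renaming the elements that do not occur in the input, we may assume that infinitely many \emph{fresh} elements lie outside the scenario. We construct models $I'$ of $\T\cup\Sx$ and $J'$ of $\T\cup\A$ such that $q$ is missing from every model of $\T\cup\A$ between them. Below, $K$ denotes an arbitrary such model.

We specify types and edges, and then complete both structures. In $I'$, the elements of the scenario keep their types and edges from $I$. In $J'$, they have the edges of $\A$ and the types
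\[
t'(x)=\up\big(\A[x]\cup\{\exists H^-\in t(x)\mid H\text{ mandatory}\}\big)\subseteq t(x).
\]
Types of fresh elements are empty unless stated otherwise. We add three kinds of gadgets.

\paragraph{Chains.}
Let $R_1\to\dots\to R_k$. A \emph{chain} from $u_0$ to $u_k$ consists of edges $R_i(u_{i-1},u_i)$ in $J'$, where each inner element $u_i$ is fresh and has $J'$-type $\up\exists R_i^-$.

The chain edge is the only $R_{i+1}$-edge at an inner element $u_i$ in $I'\cup J'$. Indeed, $R_{i+1}$ is a demand of $\exists R_i^-$, so neither the incoming edge nor the completion supplies another. Hence, if $K$ contains the first edge of a chain, then $K\models\exists R_k^-(u_k)$.

We will start at most one chain from an input constant $a$ for each role $R=R_1$, and only if (F1) applies to $(a,R)$. We will end a chain at an element $x$ of the scenario only if $\exists R_k^-\in t(x)\setminus\A[x]$.

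Under these conventions, \emph{$K$ contains the first edge of every chain that starts from such a constant $a$}. Since $K\models\exists R(a)$, it suffices to exclude other $R$-edges at $a$. There is none in $I'$, by (F1). By tameness and the minimality of $R$, every $R'\le R$ with $\exists R'\in t'(a)$ is equivalent to $R$. The ABox $\A$ has no such edge at $a$, as the demand is open. No chain ends at $a$ with $R_k^-$ equivalent to $R$, as $\exists R\in\A[a]$. No other chain starts at $a$ with an equivalent role, and the completion adds no $R$-edge where one is given.

\paragraph{Triggers.}
Let $R$ be a demand of $B$, and let $y$ have $\exists R^-$ in its $I'$-type. An \emph{$R$-trigger on $y$} is a fresh element $g$ of type $\up B$ in both interpretations, with the edge $R(g,y)$ in $I'$ and one chain in $J'$ that starts from $g$ with the role $R$. If $B=\exists Q$, we also put an edge $Q(g,g')$ into both interpretations, where $g'$ is fresh and has type $\up\exists Q^-$ in both.

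Thus $K\models B(g)$, and $g$ has exactly two $R$-edges in $I'\cup J'$. Consequently, \emph{if $K\not\models\exists R^-(y)$, then $K$ contains the first edge of the chain}.

\paragraph{Amplifiers.}
Call $R$ \emph{renewable} if $R=R_1\to\dots\to R_k$ for some $k\ge1$ with $\exists R_k^-\perp\exists L^-$ for a mandatory role $L$. For each renewable role $R$ to which (F1) applies, choose such a sequence and such a constant $a$, and add the following.
\begin{itemize}
\item A chain along $R_1,\dots,R_k$ from $a$ to a fresh element $p$, which has $I'$-type $\up\exists L^-$ and $J'$-type $\up\exists R_k^-$.
\item Fresh elements $v_1,\dots,v_k$, where $v_i$ has $I'$-type $\up\exists R_i^-$, with edges $R_{i+1}(v_i,v_{i+1})$ in $I'$. The $J'$-type of $v_k$ is $\up\exists L^-$.
\item An $L$-trigger on $p$ whose chain is a single edge to $v_k$.
\end{itemize}
In $K$, the element $p$ satisfies $\exists R_k^-$ and therefore not $\exists L^-$. So $v_k$ satisfies $\exists L^-$ and therefore not $\exists R_k^-$.

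For $i<k$, the edge to $v_{i+1}$ is the only $R_{i+1}$-edge at $v_i$. This remains true when $R$-triggers are placed on $v_1$, because $R_1^-\not\le R_2$. By downward induction, $K\not\models\exists R_i^-(v_i)$ for every $i$. We call $y_R=v_1$ the \emph{source} of $R$ and have shown that
\begin{equation}\label{eq:source}
K\not\models\exists R^-(y_R).
\end{equation}

\paragraph{Assembly.}
If $R$ fires but (F1) does not apply to it, its source $y_R$ is the element $y$ of an earliest application of (F2). Now every fired renewable role has a source.

For each available role $H$, choose an earliest fired role $R$ with $R\to^*H$, and call it the \emph{origin} of $H$. Suppose the origin has a source. Then for each element $x$ of the scenario with $\exists H^-\in t(x)\setminus\A[x]$, place an $R$-trigger on $y_R$ whose chain ends with an $H$-edge into $x$.

One further chain may be needed. Suppose the chosen reason for losing $q$ is $B\perp\exists H^-$ with $\exists H^-\in t(x)\setminus\A[x]$, and the origin $R$ of $H$ has no source. Then (F1) applies to some $(a,R)$, and $R$ has no amplifier. Add one chain from $a$ that starts with $R$ and ends with an $H$-edge into $x$.

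\paragraph{Verification.}
We show by induction on stages that every fallen pair is false in $K$, and that \eqref{eq:source} holds for every role with a source. Amplifiers have been dealt with. The cases (F2), (D1) and (D3) are immediate.

In case (D2), the origin $R$ of $H$ is renewable and fired earlier, so \eqref{eq:source} holds. Either $\exists H^-\in\A[x]$, or a trigger on $y_R$ leads to $x$. In both cases $K\models\exists H^-(x)$, and hence $K\not\models\exists L^-(x)$.

Now let $(x,\exists Q)$ fall by (D4). There is no $Q$-edge at $x$ in $J'$, as $\exists Q\notin t(x)$. Those in $I$ are missing from $K$ by induction. Any other would belong to an $R$-trigger on $x=y_R$ with $R^-\le Q$. But then (F2) was applied to an edge $R(x_0,x)\in I$ with $\exists R\in t(x_0)$. So $Q(x,x_0)\in I$ and $\exists Q^-\in t(x_0)$. The pair $(x_0,\exists Q^-)$ never falls, contrary to the premise of (D4). Hence $K\not\models\exists Q(x)$.

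If $q$ contributes a fallen pair, it follows that $q\notin K$. Otherwise $q$ is lost through $B\perp\exists H^-$ at $x$. Then $\A$, a trigger or the further chain gives $K\models\exists H^-(x)$, and again $q\notin K$.

Finally, each element occurs in only finitely many atoms of $J'$. By Lemma~\ref{lem:exist}, one of the models $K$ is an update of $I'$ by $\A$. This proves Theorem~\ref{thm:char}.\qed

\section{Complexity of One Update}\label{app:one}

If $\T\cup\Sx\not\models q$, then $\Sx\upd\A\models q$ holds exactly when $\T\cup\A\models q$. Indeed, if neither entails $q$, both have finite models without $q$, and Lemma~\ref{lem:exist} applies. These tests take polynomial time. For programs consisting of facts it therefore remains to decide whether some scenario loses $q$.

\begin{lemma}\label{lem:np}
For \core{} TBoxes, the existence of a scenario that loses $q$ is in NP.
\end{lemma}
\begin{proof}
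A finite scenario can be checked in polynomial time, so it suffices to shrink a given scenario $(I,t)$. Call an element \emph{named} if it occurs in the input.

Among the fallen pairs $(x,\exists R)$ that are true in $I$, call those \emph{passive} to which (D4) applies at the stage at which they fall, and the others \emph{active}. If $(x,\exists R)$ is passive and $R(x,y)\in I$, then $(y,\exists R^-)$ fell earlier and is active. Otherwise each of the two pairs would have fallen before the other. The pair $(y,\exists R^-)$ in (F2) is also active, since $(x,\exists R)$ never falls.

For each role $R$ such that $(y,\exists R^-)$ is active for some unnamed $y$, let $\hat y_R$ be a fresh copy of such a $y$ of least stage. Copies inherit the $I$-type and the value of $t$. To \emph{copy an edge} $R(x,y)$ means to lead it to $y$ if $y$ is named, and to $\hat y_R$ otherwise.

Keep the named elements, the elements $\hat y_R$ and the edges of $\Sx$. For each passive pair $(x,\exists R)$ at a kept element that has no $R$-edge in $\Sx$, copy one $R$-edge at $x$. For each role fired by (F2), take an earliest application, add a fresh copy of its element $x$, and copy its edge $R(x,y)$. Complete the structure, with $t$ empty on the elements added by the completion. The result has polynomial size.

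Copied edges end in active pairs. So the only edges for a passive pair are those of $\Sx$ or its own copied edge, and their other ends fell earlier. By induction on the original stages, all fallen pairs at kept elements fall again, and all fired roles fire again. Hence $q$ is still lost.
\end{proof}

\begin{lemma}\label{lem:exp}
For \coreH{} TBoxes, the existence of a scenario that loses $q$ is in \ExpTime.
\end{lemma}
\begin{proof}
We use the theorem of \citet{SV} that satisfiability in the modal $\mu$-calculus with converse, nominals and a universal modality is in \ExpTime.

Go through all sequences $R_1,\dots,R_m$ of distinct mandatory roles. Let $F_i$ be the least set of pairs closed under (D1)--(D4) when exactly $R_1,\dots,R_i$ count as fired. A scenario loses $q$ if and only if there is a sequence such that each $R_{i+1}$ satisfies (F1) or (F2) with respect to $F_i$, and $q$ is lost with respect to $F_m$ and $R_1,\dots,R_m$. For each sequence we write a formula of polynomial size.

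Use pairwise distinct nominals for the constants, letters for the concept names, and letters $t_B$ for $B\in t(x)$. Read a role $R$ as the union of the relations $R'\le R$. The requirements on a scenario are then modal formulas under the universal modality.

To obtain $F_i$ with one fixpoint variable, add relations $e_B$ and letters $m_B$. Require that every element has an $e_B$-successor, and that all $e_B$-successors satisfy $m_B$ and no other $m_{B'}$. Let $\psi_B$ be the disjunction of the premises of (D1)--(D4) for $(x,B)$, with ``$B'$ has fallen here'' written as $[e_{B'}]X$. Put
\[
\varphi_i=\mu X.\bigvee_B\big(m_B\land[e_B^-]\psi_B\big).
\]
By induction on the fixpoint, if $x$ satisfies $[e_B]\varphi_i$, then $(x,B)\in F_i$. The converse holds if every element has one private $e_B$-successor for each $B$. We can arrange this by adding elements with empty types.

The conditions on the sequence use the sets $F_i$ only positively, so we can express them using $[e_B]\varphi_i$. From a model of the resulting formula we get a scenario by passing to a countable subset that contains the nominals and the witnesses for (F2) and preserves types, and padding it with isolated elements. This preserves fallen pairs, since (D4) is universal.

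There are exponentially many sequences, and each takes exponential time.
\end{proof}

\paragraph{Upper bounds for programs.}
Guess the set $Y$ of atoms of $\Pg$ that are known in a dynamic stable model. This determines the reduct. Let $\Sx_0$ consist of its facts. Let $\Sx_{i+1}$ consist of the heads of its rules whose body atoms are entailed by $\Sx_i\upd\A$.

Entailment is monotone in the initial ABox. So this sequence reaches its limit $\Sx$ within $|\Pg|$ rounds, and $\n{mod}(\Sx\upd\A)$ is the least fixed point. By Lemma~\ref{lem:exist}, it is nonempty exactly when $\T\cup\Sx$ and $\T\cup\A$ are satisfiable. It remains to check that it determines the guessed set $Y$ and that $q$ is not known in it.

This takes polynomially many entailment tests for facts. Lemmas~\ref{lem:np} and~\ref{lem:exp} now give the upper bounds of Theorems~\ref{thm:core} and~\ref{thm:H}.

\paragraph{Lower bounds of Theorem~\ref{thm:core}.}
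Let $i\in\{1,2,3\}$ and $b\in\{0,1\}$. The TBox consists of
\[
Q\sqsubseteq\exists E,\quad \exists E^-\sqsubseteq\exists L_{i,b},\quad G\sqsubseteq\exists H_b,\quad \exists H_b^-\sqsubseteq\lnot\exists L_{i,b}^-,\quad \exists H_0^-\sqsubseteq\lnot\exists H_1^- .
\]
The update $\A$ consists of $G(z)$ and all atoms $L_{i,b}(z,z)$.

Given a 3-CNF $\varphi$, let $\Sx$ contain $Q(o)$, and $E(o,c)$ for each clause $c$. It also contains $L_{i,b}(c,v)$ if the $i$-th literal of $c$ is made true by giving the variable $v$ the value $b$, and $L_{i,b}(c,z)$ if there is no such $v$. We may assume that $\varphi$ contains a tautological clause.

Suppose $\alpha$ satisfies $\varphi$. Take $I=\Sx$, $t(v)=\{\exists H^-_{\alpha(v)}\}$ for the variables $v$, and $t(x)=\A[x]$ elsewhere. Both roles $H_b$ fire by (F1). For a true literal of $c$, the pairs $(v,\exists L_{i,b}^-)$, $(c,\exists L_{i,b})$ and $(c,\exists E^-)$ fall in turn. Then $(o,\exists E)$ and $(o,Q)$ fall.

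Conversely, let a scenario lose $Q(o)$. Following earliest derivations, $(o,\exists E)$ falls by (D4), each $(c,\exists E^-)$ by (D3), and some $(c,\exists L_{i,b})$ by (D4). The pair $(z,\exists L_{i,b}^-)$ cannot fall. So this edge of $\Sx$ leads to a variable $v$, and $(v,\exists L_{i,b}^-)$ falls by (D2). Hence $\exists H_b^-\in t(v)$. For each $v$ this holds for at most one $b$, so $\varphi$ is satisfiable.

Thus $Q(o)$ is entailed exactly when $\varphi$ is unsatisfiable, which gives coNP-hardness.

For a formula $\forall X\exists Y\varphi$, with the tautological clause over $Y$, use the same facts with two changes. The edges for literals over $X$ lead to $z$, and the facts $E(o,c)$ are omitted. With new predicates, add the rules
\[
V_b(x)\leftarrow\mathit{not}\,V_{1-b}(x)\quad(x\in X),\qquad \n{Ok}(o)\leftarrow\mathit{not}\,Q(o).
\]
For each clause $c$, add a rule that derives $E(o,c)$ from the atoms $V_b(x)$ stating that all literals of $c$ over $X$ are false. The dynamic stable models correspond to the assignments to $X$. The atom $\n{Ok}(o)$ is known exactly in those for which the remaining formula is satisfiable. This gives $\Pi^p_2$-hardness.\qed

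\section{Two Updates}\label{app:two}

Non-entailment states that there are interpretations $I_0,\dots,I_n$ such that all interpretations $K$ satisfy an arithmetical condition. So entailment is in $\Pi^1_2$, also for finite first-order theories. We prove hardness by a reduction from a tiling problem.

\subsection{A Tiling Problem}

Let $\Theta$ be a finite set of tiles, with pairs forbidden in the directions $\n{right}$ and $\n{up}$, and with subsets $\Theta_0,\Theta_1$. A \emph{staircase} in a tiling $\tau\colon\mathbb N^2\to\Theta$ is an infinite sequence of cells $x_0,y_0,x_1,y_1,\dots$ such that $\tau(x_n)\in\Theta_0$, $\tau(y_n)\in\Theta_1$, the cells $x_n,y_n$ share a row, and the cells $y_n,x_{n+1}$ share a column. A tiling \emph{extends} a word $w=w_0\dots w_\ell$ if $\tau(i,0)=w_i$ for $i\le\ell$.

\begin{lemma}\label{lem:tiling}
For every $\Sigma^1_2$ set $E\subseteq\mathbb N$ there are such a tile set and a computable map $e\mapsto w^e$ such that $e\in E$ if and only if some tiling without a staircase extends $w^e$. Moreover, in tilings that extend $w^e$, tiles of $\Theta_0\cup\Theta_1$ occur only in cells with two even coordinates.
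\end{lemma}
\begin{proof}
By the tree normal form \citep[Ch.~16]{R}, $e\in E$ if and only if there is $Y\subseteq\mathbb N$ such that a tree $T_e^Y\subseteq\mathbb N^{<\omega}$, uniformly computable from $e$ and $Y$, has no infinite path.

Take a nondeterministic Turing machine that never halts, guesses the bits of $Y$ as it needs them, and lists the pairs $(i,j)$ of codes of a node of $T_e^Y$ and a child of that node. For each pair it puts flag 0 on tape square $2i$ and flag 1 on square $2j$. It waits two steps and erases both flags before it continues.

The standard encoding gives tiles and words $w^e$ whose extensions are the space-time diagrams of the computations on input $e$. Let the tiles also record the parities of both coordinates. Let $\Theta_b$ consist of the tiles with flag $b$ and two even parities. A diagram then has a staircase exactly when its tree has an infinite path.
\end{proof}

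Fix the tile set for a $\Sigma^1_2$-complete set $E$, and let $w=w^e$.

\subsection{The Knowledge Base}

Let $F=\{\n{right},\n{up},\n{row},\n{col}\}$. The \emph{static roles} are those in $F$, the roles $p_\theta$ for $\theta\in\Theta$, and $s,u,l_1,\dots,l_m$, where $m$ is fixed below. The \emph{order roles} are $h,e_1,e_2$. For $f\in F$, $\theta\in\Theta$, and every static or order role $b$, the TBox contains
\begin{gather*}
\exists s\sqsubseteq\exists f,\qquad \exists s\sqsubseteq\exists p_\theta,\qquad \exists f^-\sqsubseteq\exists s,\qquad
\n{Dummy}\sqsubseteq\lnot\exists b,\qquad \n{Dummy}\sqsubseteq\lnot\exists b^-,\\
\n{Start}\sqsubseteq\exists h,\qquad \exists h^-\sqsubseteq\exists h,\qquad \exists h^-\sqsubseteq\exists e_1,\qquad \exists e_1^-\sqsubseteq\exists e_2 .
\end{gather*}

Certain concept names are \emph{signals}. Deleting a signal atom will confirm that some condition holds. Five signals occur in negative inclusions:
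\begin{equation}\label{eq:neg}
\exists h^-\sqsubseteq\lnot\n{Seen},\qquad \overline P\sqsubseteq\lnot P\quad(P\in\{\n{Yes},\n{No},\n{Spy},\n{Rooted}\}),
\end{equation}
where each $\overline P$ is a new concept name.

Let $P,Q$ be signals and $\rho$ a set of static or order roles and their inverses. The \emph{gate} $P\Leftarrow\rho.Q$ has its own role name $r$ and stands for the axioms
\[
P\sqsubseteq\exists r,\qquad \exists r^-\sqsubseteq Q,\qquad \exists r^-\sqsubseteq\lnot\n{Stop},\qquad b\sqsubseteq r\quad(b\in\rho).
\]
Its purpose is to delete $P$ at an element once $Q$ has been deleted at all its $\rho$-successors. Several gates for one signal act as a disjunction. The TBox contains the following gates.

\begin{itemize}
\item[(G1)] $\n{Rooted}\Leftarrow h^-.\n{Rooted}$ and $\n{Listed}\Leftarrow h^-.\n{Rooted}$. The role of the first gate is called $k$. For this gate only, the axiom with $\n{Stop}$ is omitted.
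\item[(G2)] $\n{In}\Leftarrow s.\n{Spy}$ and $\n{Closed}\Leftarrow F.\n{In}$.
\item[(G3)] $\n{Tile}\Leftarrow p_\theta.\n{Yes}$ and $\n{Not}_\theta\Leftarrow p_\theta.\n{No}$ for each $\theta$. For each pair $(\theta,\theta')$ forbidden in direction $f$, a separate signal $\n{Fit}$ with the gates $\n{Fit}\Leftarrow p_\theta.\n{No}$ and $\n{Fit}\Leftarrow f.\n{Not}_{\theta'}$.
\item[(G4)] The six \emph{test words} are
\[
\n{up}^-\,\n{right}^-\,\n{up}\ \n{right},\qquad \n{row}^-\,\n{right}\ \n{right}\ \n{row},\qquad \n{col}^-\,\n{up}\ \n{up}\ \n{col}
\]
and their converses. Each test word $b_1b_2b_3b_4$ has its own signals $O_0,\dots,O_4$ and gates
\begin{gather*}
O_0\Leftarrow\{b_1,e_1\}.O_1,\qquad O_1\Leftarrow\{b_2,e_2\}.O_2,\qquad O_2\Leftarrow\{b_3,e_2^-\}.O_3,\\
O_3\Leftarrow\{b_4,e_1^-\}.O_4,\qquad O_4\Leftarrow h^-.O_0 .
\end{gather*}
\item[(G5)] $V_b\Leftarrow\{p_\theta\mid\theta\in\Theta_b\}.\n{No}$ for $b=0,1$, and
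\[
V_0\Leftarrow\n{row}.W_0,\qquad W_0\Leftarrow\n{row}^-.V_1,\qquad V_1\Leftarrow\n{col}.W_1,\qquad W_1\Leftarrow\n{col}^-.V_0 .
\]
\item[(G6)] The \emph{checks} $X_1,\dots,X_m$ are $X_1=\n{Seen}$, followed by $\n{Listed}$, $\n{Closed}$, $\n{Tile}$, all signals $\n{Fit}$, the six signals $O_0$, and $V_0$. For $i\le m$ we add
\[
\n{All}_i\Leftarrow s^-.X_i,\qquad \n{Link}\Leftarrow l_i.\n{All}_i,
\]
and finally $\n{Goal}\Leftarrow u.\n{Link}$. The role of the gate for $\n{All}_1$ is called $r_1$.
\end{itemize}

Let $Z$ consist of $r(z,z)$ for all gate roles $r$. The query is $q=\n{Goal}(o)$, and the ABoxes are
\begin{align*}
\Sx_w={}&\{s(a_i,o),\ p_{w_i}(a_i,\mathit{yes})\mid i\le\ell\}\cup\{\n{right}(a_i,a_{i+1})\mid i<\ell\}\\
&\cup\{u(o,o_i),\ l_i(o_i,o),\ l_j(o_i,z)\mid 1\le i,j\le m,\ i\ne j\}\\
&\cup\{\n{Goal}(o),\ \n{Dummy}(d),\ \overline{\n{Rooted}}(c)\},\\
\A_1={}&Z\cup\{\n{Start}(c),\ \n{Dummy}(d),\ k(c,c),\ k(d,d)\}\cup\{r(c,d),\ r(d,d)\mid r\ne k\text{ a gate role}\},\\
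\A_2={}&Z\cup\{\n{Stop}(d),\ \overline{\n{Yes}}(\mathit{yes}),\ \overline{\n{No}}(\mathit{no}),\ \overline{\n{Spy}}(o),\ \overline{\n{Rooted}}(c),\ r_1(o,z)\}.
\end{align*}
Only $\Sx_w$ depends on $w$. The only open demand of $\A_1$ is $(c,h)$, and $h$ has no proper subrole. The ABox $\A_2$ has no open demand. So both updates are tame.

We show that some run ends without $q$ if and only if some tiling without a staircase extends $w$. With Lemma~\ref{lem:tiling}, this proves Theorem~\ref{thm:two}.

\subsection{From a Run to a Tiling}

Consider an update $J$ of a model $I$ of $\T$. A signal atom $P(x)$ \emph{goes off} if it is in $I\setminus J$. It is \emph{displaced} if, in addition, $J\models C(x)$ for an axiom $C\sqsubseteq\lnot P$ in \eqref{eq:neg}. A gate edge $r(x,y)\in I$ is \emph{stopped} if $r\ne k$ and $\n{Stop}(y)\in J$.

\begin{lemma}\label{lem:rank}
\begin{enumerate}
\item[(a)] An edge $r(x,y)\in I$ of a gate $P\Leftarrow\rho.Q$ is in $J$ if it is not stopped and $Q(y)\in J$.
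\item[(b)] The atoms that go off can be given ordinal ranks with the following property. If $P(x)$ goes off and is not displaced, there is a gate $P\Leftarrow\rho.Q$, with role $r$, such that $J$ has no $r$-edge at $x$, and $Q(y)$ goes off with smaller rank for every $r(x,y)\in I$ that is not stopped.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), adding the edge to $J$ violates no axiom, so it is in $J$ by minimality.

For (b), give rank 0 to the displaced atoms, and assign further ranks by transfinite induction wherever the stated condition permits. Let $U$ be the set of atoms that go off and remain unranked. For each $P(x)\in U$ and each gate $P\Leftarrow\rho.Q$, either $J$ has an $r$-edge at $x$, or there is an unstopped edge $r(x,y)\in I$ with $Q(y)\in J\cup U$. Adding $U$ and these edges to $J$ gives a model between $I$ and $J$. Hence $U$ is empty.
\end{proof}

Let $I_0,I_1,I_2$ be a run with $q\notin I_2$. The names $\n{Stop}$, $\n{Start}$ and $\overline P$ do not occur on the right of a positive inclusion. By minimality, an update adds only those atoms over these names that it asserts.

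In the first step, therefore, no edge is stopped and only $\n{Seen}$ can be displaced. Every signal atom has an edge for each of its gates. So, by induction on ranks, only $\n{Seen}$, $\n{All}_1$, $\n{Link}$ and $\n{Goal}$ can go off in the first step. All other signal atoms, and the edges of their gates, persist into $I_1$.

From now on, static roles are read in $I_0$ and order roles in $I_1$. Because of $\n{Dummy}(d)$, none of their edges touches $d$. Write $P[x]$ if $P(x)$ goes off in the second step. For signals other than the four just named, Lemma~\ref{lem:rank} gives:
\begin{itemize}
\item[$(\dagger)$] If $P[x]$, then $P(x)$ is one of $\n{Yes}(\mathit{yes})$, $\n{No}(\mathit{no})$, $\n{Spy}(o)$, $\n{Rooted}(c)$, or there is a gate $P\Leftarrow\rho.Q$ such that $Q[y]$ holds with smaller rank for every $\rho$-successor $y$ of $x$.
\end{itemize}
Let $D=\{x\mid s(x,o)\in I_0\}$. It contains $a_0,\dots,a_\ell$.

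\paragraph{All checks succeed on $D$.}
Suppose $\n{All}_i(o)$ never goes off. The atoms $\n{All}_j(z)$ hold throughout the run. By Lemma~\ref{lem:rank}, every gate for $\n{Link}$ keeps its edge at $o_i$, and $\n{Link}(o_i)$ persists. For the same reason $\n{Goal}(o)$ persists, which is a contradiction.

So each $\n{All}_i(o)$ goes off. For $i\ge2$ this happens in the second step, and $(\dagger)$ gives $X_i[x]$ for all $x\in D$. For $i=1$ it happens in the first step, because $r_1(o,z)\in\A_2$. Hence $\n{Seen}(x)$ is displaced in the first step for all $x\in D$. That is, every element of $D$ has an $h$-predecessor.

If $x\in D$ and $y$ is an $F$-successor of $x$, then $\n{Closed}[x]$ gives $\n{In}[y]$. The element $y$ has an $s$-successor, which must be $o$ by $(\dagger)$. Thus $D$ is closed under $F$-successors.

\paragraph{The set $D$ lies on one $h$-path.}
We claim that $\n{Rooted}[y]$ implies $\n{Rooted}(y)\notin I_0$. Take a counterexample $y$ of least rank. Then $y\neq c$, because $\overline{\n{Rooted}}(c)\in I_0$. There is an edge $k(y,y')\in I_0$. It persists into $I_1$ and cannot be stopped. So $y'$ is a counterexample of smaller rank, which proves the claim.

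Let $\n{Rooted}[y]$. Since $\n{Start}\le\exists h\le\n{Rooted}$, the interpretation $I_0$ contains neither $\n{Start}(y)$ nor an $h$-edge at $y$. An added atom $h(y,x)$ could be removed from $I_1$ unless it is the only $h$-edge at $y$ and $y$ satisfies $\n{Start}$ or $\exists h^-$. By minimality, $y$ has at most one $h$-successor. If it has one and $y\ne c$, then it also has an $h$-predecessor $y'$, and $\n{Rooted}[y']$ holds with smaller rank by $(\dagger)$.

Put $c_0=c$, and let $c_{n+1}$ be the $h$-successor of $c_n$, for as long as $\n{Rooted}[c_n]$ holds. By induction on ranks, every $y$ with $\n{Rooted}[y]$ that has an $h$-successor is some $c_n$. For $x\in D$, the check $\n{Listed}[x]$ shows that its $h$-predecessors are of this kind. So $x=c_n$ for some $n\ge1$. Let $\mathit{pos}(x)$ be the least such $n$.

\paragraph{Test words label closed walks.}
Fix a test word. For $n\ge1$, the element $c_n$ has an $e_1$-successor, which has an $e_2$-successor. Following these edges out and back, $O_0[c_n]$ implies $O_4[c_n]$ with smaller rank. Also $O_4[c_n]$ implies $O_0[c_{n-1}]$ with smaller rank.

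Let the word label a walk from $x\in D$ to $y\in D$. The check $O_0[x]$ implies $O_4[y]$ with smaller rank. If $\mathit{pos}(y)>\mathit{pos}(x)$, the two implications above lead back to $O_0[x]$ with a still smaller rank, which is impossible. So $\mathit{pos}(y)\le\mathit{pos}(x)$. The converse word gives the opposite inequality, and hence $x=y$.

\paragraph{The tiling.}
For $x\in D$ and $f\in F$, choose an $f$-successor $f(x)\in D$, with $\n{right}(a_i)=a_{i+1}$ for $i<\ell$. By the previous paragraph,
\[
\n{up}(\n{right}(x))=\n{right}(\n{up}(x)),\qquad \n{row}(\n{right}^2(x))=\n{row}(x),\qquad \n{col}(\n{up}^2(x))=\n{col}(x).
\]
Put $g(i,j)=\n{right}^i(\n{up}^j(a_0))$. By the check $\n{Tile}$, there is a tile $\theta$ with $p_\theta(g(i,j),\mathit{yes})\in I_0$. Choose one as $\tau(i,j)$, taking $w_i$ at $(i,0)$ for $i\le\ell$. The checks $\n{Fit}$ exclude all forbidden pairs, so $\tau$ is a tiling that extends $w$.

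Suppose $x_0,y_0,x_1,\dots$ is a staircase. All its coordinates are even, so $\n{row}(g(x_n))=\n{row}(g(y_n))$ and $\n{col}(g(y_n))=\n{col}(g(x_{n+1}))$. Since $\tau(x_n)\in\Theta_0$, the gate with $\n{No}$ cannot justify $V_0[g(x_n)]$. Thus $V_0[g(x_n)]$ implies $V_1[g(y_n)]$ with smaller rank. In the same way, this implies $V_0[g(x_{n+1})]$ with smaller rank. Starting from the check $V_0[g(x_0)]$, we obtain an infinite descending sequence of ordinals. So $\tau$ has no staircase.\qed

\subsection{From a Tiling to a Run}

Let $\tau$ extend $w$ and have no staircase. We use the cells of $\mathbb N^2$, identifying $(i,0)$ with $a_i$ for $i\le\ell$, a helper $x'$ for each cell $x$, and the remaining constants.

\paragraph{The initial world.}
The interpretation $I_0$ contains $\Sx_w$, $Z$ and $k(d,d)$. The roles $\n{right}$ and $\n{up}$ are the grid successors, $\n{row}$ leads from $(i,j)$ to $(0,j)$, and $\n{col}$ leads from $(i,j)$ to $(i,0)$.

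For each cell $x$ we add $s(x,o)$, $e_1(x,x')$ and $e_2(x',x')$. We add $p_\theta(x,\mathit{yes})$ if $\theta=\tau(x)$, and $p_\theta(x,\mathit{no})$ otherwise. All implied gate edges are included.

The signal $\n{Rooted}$ holds at $d$ and $z$ only, and every other signal holds at all elements in use. If such an element $x$ still lacks an edge for a gate role $r\ne k$, we add $r(x,d)$. Then $I_0\models\T\cup\Sx_w$.

\paragraph{The first update.}
Enumerate the cells as $c_1,c_2,\dots$, and put $c_0=c$. Obtain $J_1$ from $I_0$ by deleting $\overline{\n{Rooted}}(c)$, all atoms over static roles, all atoms over $\n{Seen}$, $\n{All}_1$, $\n{Link}$ and $\n{Goal}$, and the edges of the gates for these signals. Then add $\A_1$, the edges $h(c_n,c_{n+1})$, and all atoms they imply.

The result is a model of $\T\cup\A_1$, and each element occurs in finitely many added atoms. Lemma~\ref{lem:exist} gives an update $I_1$ between $I_0$ and $J_1$. By induction it contains every edge $h(c_n,c_{n+1})$. So no cell satisfies $\n{Seen}$ in $I_1$. All $r_1$-edges at $o$ in $I_0\cup J_1$ lead to cells, and therefore $\n{All}_1(o)\notin I_1$.

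\paragraph{The second update.}
The atoms entailed by $\T\cup\A_2$ form a finite model $J_2$. Let $I_2$ be an update of $I_1$ by $\A_2$ between $I_1$ and $J_2$. Call an atom \emph{absent} if it is not in $I_2$. The atom $\n{All}_1(o)$ and the four atoms listed in $(\dagger)$ are absent. So are all gate edges into $d$, except those of $k$.

Consider a gate $P\Leftarrow\rho.Q$ with role $r$ and an element $x\ne z$. Assume $(x,r)\ne(o,r_1)$, and assume that $x$ is a cell if $r=k$. In $I_0\cup J_1\cup J_2$, each $r$-edge at $x$ leads to a $\rho$-successor or, for $r\ne k$, to $d$. Hence $P(x)$ is absent whenever $Q$ is absent at all $\rho$-successors of $x$. We use this to show that every check is absent at every cell.
\begin{itemize}
\item For $\n{Closed}$, $\n{Tile}$ and $\n{Fit}$ this is immediate, since $\tau$ is a tiling.
\item By induction, $\n{Rooted}(c_n)$ is absent for all $n$. So $\n{Listed}$ is absent at all cells.
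\item The atom $O_0(c)$ is absent, since $c$ has no $b_1$- or $e_1$-successor. A walk from a cell through the first four gates of (G4) either stays among the cells and follows the test word, or visits the cell's own helper. In both cases it returns to its start. So the absence of $O_0(c_{n-1})$ gives that of $O_4(c_n)$, and then that of $O_0(c_n)$.
\item The atom $V_b(x)$ is absent if $\tau(x)\notin\Theta_b$. If $V_0$ is present at a cell, then $V_1$ is present at a cell of the same row. If $V_1$ is present at a cell, then $V_0$ is present at a cell of the same column. So the presence of $V_0$ at a cell would yield a staircase.
\end{itemize}
Consequently all atoms $\n{All}_i(o)$ are absent, hence all $\n{Link}(o_i)$, and hence $\n{Goal}(o)$. This completes the proof of Theorem~\ref{thm:two}.\qed

\subsection{The Lower Bound for One Update}\label{app:exp}

Consider a finite set of propositional clauses over letters at a node and at its two children, together with a set of letters required at the root. Deciding whether some labelling of the infinite binary tree satisfies them everywhere is \ExpTime-hard. Such clauses describe the non-rejecting computation trees of an alternating polynomial-space machine \citep{CKS}.

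We use part of the construction above. Let $\Theta$ be the set of letters, and let $F=\{\n{right},\n{up}\}$ lead to the two children. Drop the order roles and the signals $\n{Seen}$ and $\n{Rooted}$. Keep (G2), and use the gates $\n{Has}_\theta\Leftarrow p_\theta.\n{Yes}$ and $\n{Not}_\theta\Leftarrow p_\theta.\n{No}$.

Each clause gets a signal $C$ with one gate per literal. For a literal at the node, the gate is $C\Leftarrow p_\theta.\n{Yes}$ or $C\Leftarrow p_\theta.\n{No}$. For a literal at the child $f$, it is $C\Leftarrow f.\n{Has}_\theta$ or $C\Leftarrow f.\n{Not}_\theta$. The checks in (G6) are $\n{Closed}$ and the clause signals.

The initial ABox is as before, with the single cell $a_0$ and the atoms $p_\theta(a_0,\mathit{yes})$ for the required letters. The only update is $\A_2$ without $r_1(o,z)$ and $\overline{\n{Rooted}}(c)$. It has no open demand, so it is tame.

If a run deletes $\n{Goal}(o)$, Lemma~\ref{lem:rank} shows as before that $D$ is closed under $F$-successors and that all clause signals go off on $D$. Label $x\in D$ with $\theta$ if $p_\theta(x,\mathit{yes})\in I_0$, and unravel from $a_0$. The resulting tree satisfies the clauses.

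Conversely, a satisfying labelling yields an initial world as above, with the nodes of the tree as cells. The argument given for the second update then deletes $\n{Goal}(o)$. Since \ExpTime{} is closed under complement, this proves the lower bound of Theorem~\ref{thm:H}.\qed

\end{document}
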